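# A Sharp Memory–Speed Law for Server Optimizers in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Federated servers filter the averaged client update through momentum and derivative terms, each stored in a model-sized buffer. We determine, up to absolute constants, the fastest worst-case linear rate of a constant-gain server with $r$ buffers. The result covers every $r$, every number $H\ge2$ of local steps and every local learning rate $\eta_l\le1/L$, for smooth strongly convex clients. The rate is governed by an explicit angle $\theta$, of order $\min\{1,\eta_lHL\}$. When the condition number $\kappa$ is large, each buffer divides the number of rounds by $\cot^2(\theta/2)$. Momentum alone gains at most a factor of order $1/\theta$, whereas momentum with a derivative term gains a factor of order $1/\theta^2$. No fixed number of buffers changes the exponent of $\kappa$, and full acceleration has a sharp threshold at $\log\kappa\log\log\kappa/(2\pi(\pi-\theta))$ buffers. The lower bound holds locally, with two nearly identical clients. The matching server converges globally under arbitrary heterogeneity.

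**Keywords:** federated learning; server optimizer; PID control; memory; lower bound

**MSC:** 90C25; 68T07; 93D09

## 1. Introduction

In Federated Averaging (FedAvg) [1], clients take several gradient steps from a common model, and a server averages their displacements. Many later methods keep these stateless clients and change only the server, which treats the average as a pseudo-gradient. The server may apply momentum [2], adaptive scaling [3] or Nesterov's method [4].

Such a server is a feedback controller. Following the proportional–integral–derivative (PID) view of optimization [5], Gao et al. [6] added a filtered difference of pseudo-gradients and obtained the method FedDA. They report faster training, but their analysis treats the derivative term as an additional error. This leaves two questions. How much can a derivative term gain? Would further terms gain more?

For a true gradient, one buffer already gives the optimal rate [7]. A pseudo-gradient, however, need not be the gradient of any function [8]. We show that memory then determines speed, and we find the exact relation. Our contributions are as follows.

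- We characterize the optimal rate for each number of buffers, up to absolute constants. The main step shows that one explicit family of filters, with real interlacing poles and zeros, dominates all controllers of the same order.
- We prove that a derivative term squares the largest speedup available to momentum. We also show that FedDA cannot exceed this squared speedup.
- We compute the value of each further buffer, and the number of buffers needed for full acceleration, including its leading constant.

Section 2 discusses earlier work. Section 3 describes the model and the algorithm. Section 4 states the results, and Section 5 proves them. Section 6 evaluates the constants, and Section 7 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $y^*$ is the conjugate transpose. We write $A\asymp B$ if $A/B$ lies between two positive absolute constants. The degree of a rational function is the larger of the degrees of its numerator and denominator.

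## 2. Related Work

Malinovsky et al. [9] analyzed FedAvg as a fixed-point iteration. For quadratic clients, Charles and Konečný [10] showed that server momentum gives square-root acceleration. Charles and Rush [8] extended this to conservative pseudo-gradients and exhibited non-conservative ones. Khaled et al. [11] analyzed outer momentum for identically distributed data, and Sharma et al. [12] studied its stability under noise. Square-root acceleration is also possible with stateful clients [13]. None of these works determines the best server of a given order.

Our upper bound uses Zames–Falb multipliers [14], in the weighted form brought to optimization by Lessard, Recht and Packard [15]. The change of variables in our lower bound comes from gain-margin theory [16]. Goujaud et al. [17] proved that heavy-ball momentum cannot accelerate globally on smooth strongly convex functions. Our obstruction is local and applies to every finite order.

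Stationary multistep methods for complex spectra are classical [18]. Controllers of constant fractional phase go back to Bode [19], and Oustaloup et al. [20] approximated them by interlacing poles and zeros. Yarotsky [21] used such filters and their finite-memory approximations for SGD on quadratics. Our unlimited-memory exponent is the usual one for a corner; our subject is the optimum at each finite order. The threshold estimate uses Newman's products [22]. Finally, products of projections are known to have sectorial numerical ranges [23]. Lemma 1 gives the sharp angle that we need, which for two projections is the angle $\pi/6$ found in [24].

## 3. Problem Formulation and Algorithm Design

There are $n$ clients, with objective

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d. \tag{1}$$

Each $f_i$ is $\mu$-strongly convex and $L$-smooth. In round $t$, every client takes $H$ gradient steps from $x_t$, and the server receives $\Gamma_t=\Gamma(x_t)$, where

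$$\Gamma(x)=\frac1n\sum_{i=1}^n(I-\eta_l\nabla f_i)^H(x)-x. \tag{2}$$

For $0<\eta_l\le1/L$, the map $x\mapsto x+\Gamma(x)$ is a contraction. Its fixed point $x^\dagger$ is the limit of FedAvg. We ask how fast a server can reach it.

A **server of order $r$** keeps buffers $v^1,\dots,v^r\in\mathbb R^d$, initially zero, and uses constant real coefficients:

$$x_{t+1}=x_t+c_0\Gamma_t+\sum_jc_jv_t^j,\qquad v_{t+1}^j=b_j\Gamma_t+\sum_kA_{jk}v_t^k. \tag{3}$$

Its transfer function is $K(z)=(c_0+c^\top(zI-A)^{-1}b)/(z-1)$. Conversely, every real rational $K$ of degree at most $r+1$, with $K(\infty)=0$ and a pole at $1$, has such a realization.

With its denominator frozen at a constant, FedDA has order one:

$$K(z)=\frac{(1-\beta)\,[\eta z+\nu(z-1)]}{(z-1)(z-\beta)}. \tag{4}$$

Here $\beta$ is the momentum factor and $\nu$ is the derivative gain. The choice $\nu=0$ gives heavy-ball momentum. Nesterov's method also has the form (4), with $\nu\ne0$.

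Define

$$q=1-\eta_l\mu,\quad \lambda_0=1-q^H,\quad \alpha=\frac{\eta_l(L-\mu)}q,\quad \ell=\frac{2\alpha H}{2+\alpha(H-1)},\quad \kappa=\frac{q^H\ell}{\lambda_0}. \tag{5}$$

Let $\theta$ be the unique solution in $(0,\pi/2)$ of

$$\tan\theta\,\tan\frac{\pi+2\theta}{2H}=\frac{\alpha}{2-\alpha}, \tag{6}$$

and put $\varphi=\pi/2-\theta$.

For $\mathbf a\in(0,\infty)^r$, let $\Theta(s)=2\sum_j\arctan(s/a_j)$. Define $0<p_1<z_1<\dots<p_r<z_r$ and a filter $R_{\mathbf a}$ by

$$\Theta(p_k)=(k-1)\pi+\theta,\qquad\Theta(z_k)=k\pi-\theta,\qquad R_{\mathbf a}(s)=\prod_{k=1}^r\frac{s+z_k}{s+p_k}. \tag{7}$$

Finally, define $G_r$ and $N_r\ge1$ by

$$G_r(N)=\sup_{\mathbf a}\frac{R_{\mathbf a}(1/N)}{R_{\mathbf a}(1)},\qquad N_r\,G_r(N_r)=\kappa. \tag{8}$$

By Lemma 4 below, $N_r$ exists and is unique when $\kappa\ge1$. Empty products equal one, so $N_0=\kappa$.

**Algorithm 1** Optimal server of order $r$

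**Input:** $x_0$, $r$, and the constants in (5) and (6).

1. Set $N=10^4N_r$ and $\rho=1-1/N$.
2. If $r=0$ or $\tan\theta\le1/4$ (case A), set $r'=r$. Otherwise (case B), set $r'=r-1$.
3. Choose $\mathbf a\in(0,\infty)^{r'}$ with $R_{\mathbf a}(1/N)/R_{\mathbf a}(1)\ge G_{r'}(N)/2$. Set $M(w)=R_{\mathbf a}(1)/R_{\mathbf a}(w)$.
4. Set $Y(w)=\frac1{wM(w)}-1$ in case A, and $Y(w)=\frac{1-w^2}{wM(w)}$ in case B. Set $Y_*=Y(1/N)$.
5. Realize $K(z)=\frac{Y(w)}{\lambda_0(Y_*-Y(w))}$, where $w=1-\rho/z$, in the form (3).
6. For $t=0,1,\dots$, broadcast $x_t$, collect $\Gamma_t$ and apply (3).

Step 5 is possible because $Y$ has degree at most $r+1$, $Y(1)=0$, and $z=1$ corresponds to $w=1/N$.

## 4. Main Theoretical Results

**Assumption 1.** Every $f_i$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$.

**Assumption 2.** We have $H\ge2$, $0<\eta_l\le1/L$ and $\kappa\ge1$.

Both assumptions hold throughout, so $0<\alpha\le1$. If $L\ge2\mu$ and $\eta_lH\mu\le1$, then (5) and (6) give

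$$\kappa\asymp\min\Big\{\frac L\mu,\frac1{\eta_lH\mu}\Big\},\qquad\theta\asymp\min\{1,\eta_lHL\}.$$

A server has **time constant** $\tau\ge1$ on a problem if, for some $C$, all $t$ and all $x_0$ near $x^\dagger$,

$$\|x_t-x^\dagger\|\le Ce^{-t/\tau}\|x_0-x^\dagger\|. \tag{9}$$

**Theorem 1.** (Lower Bound) *Fix $\delta>0$. Suppose that a server of order $r$ has time constant $\tau$ on every problem with two $C^\infty$ clients such that $\sup_x\|\nabla f_1(x)-\nabla f_2(x)\|\le\delta$ and $x^\dagger$ minimizes $f$. Then*

$$\tau\ge N_r/15000.$$

*If the server has the form (4) with $\nu=0$, then also $\tau\ge\theta\kappa/80000$.*

**Remark 1.** Theorem 1 with $r=1$ applies to FedDA itself. Its denominator is $\sqrt{\hat v_t}+\epsilon$ with $\epsilon>0$, and $\sqrt{\hat v_t}=O(\|x_0-x^\dagger\|)$ for each fixed $t$. Divide (9) by $\|x_0-x^\dagger\|$ and let $x_0\to x^\dagger$. The linearized iteration, whose server is (4), then satisfies (9). The proof uses nothing else.

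**Theorem 2.** (Matching Upper Bound) *For any number of clients and any $x_0$, Algorithm 1 satisfies (9) with $\tau=20000N_r$. More generally, if the server receives $\Gamma(x_t)+\xi_t$, then*

$$\|x_T-x^\dagger\|\le400N^5\Big[\rho^{T/2}\|x_0-x^\dagger\|+\frac1{\lambda_0}\Big(\sum_{t\le T}\rho^{T-t}\|\xi_t\|^2\Big)^{1/2}\Big]. \tag{10}$$

**Remark 2.** The best time constant at order $r$ is therefore $\asymp N_r$, uniformly in all parameters. The errors $\xi_t$ may come from minibatches or partial participation. We make no optimality claim for that term.

**Corollary 1.** *There is an absolute constant $C$ such that, for every $r\ge1$,*

$$C^{-r}\big(\sqrt\kappa+\theta^{2r}\kappa\big)\le N_r\le C^r\big(\sqrt\kappa+\theta^{2r}\kappa\big).$$

**Remark 3.** This measures the value of the derivative term. With it, one buffer gives time constant $\asymp\sqrt\kappa+\theta^2\kappa$. Without it, the time constant is at least of order $\theta\kappa$. At $\theta=\kappa^{-1/4}$, these are $\kappa^{1/2}$ and $\kappa^{3/4}$.

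**Corollary 2.** *Fix $H$ and $\eta_lL$, and let $\mu/L\to0$. Write $\theta_0=\lim\theta$ and $p=\pi/(2\pi-2\theta)$.*

*(a) For fixed $r$, $N_r/\kappa\to\tan^{2r}(\theta_0/2)$. If $r=o(\log\kappa)$, then $N_r=\kappa^{1-o(1)}$.*

*(b) Every order satisfies $N_r\ge\kappa^p$. Suppose that $r\sim c\log\kappa\log\log\kappa$, and put*

$$c_*=\frac1{2\pi(\pi-\theta_0)}.$$

*Then $N_r/\kappa^p$ stays bounded if $c>c_*$, and tends to infinity if $c<c_*$.*

## 5. Performance Analysis

Lemmas 1–3 describe the rotation that local steps can produce. Lemmas 4 and 5 solve the design problem at fixed order. Lemma 6 handles nonlinear clients.

For complex vectors $g_0,\dots,g_{H-1}$, put

$$(Bg)_h=\frac{g_h}\alpha+\sum_{j<h}g_j,\qquad\mathcal B(g)=\sum_hg_h^*(Bg)_h,\qquad\Lambda=\frac1\alpha+H.$$

**Lemma 1.** *For every $g$,*

$$|\operatorname{Im}\mathcal B(g)|\le\tan\theta\,\operatorname{Re}\mathcal B(g),\qquad\operatorname{Re}\mathcal B(g)\ge\frac1\ell\Big\|\sum_hg_h\Big\|^2. \tag{11}$$

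*There are scalars $c_h$ of modulus one with $\arg\mathcal B(c)=-\theta$ and $|\mathcal B(c)|\ge H\Lambda/9$.*

**Proof of Lemma 1.** It suffices to treat scalars. We have

$$\operatorname{Re}\mathcal B(g)=\Big(\frac1\alpha-\frac12\Big)\sum_h|g_h|^2+\frac12\Big|\sum_hg_h\Big|^2.$$

Cauchy–Schwarz gives the second inequality. Also, $S=(B+B^\top)/2$ is positive definite.

For $\omega\in(0,2\pi)$, put $c_h=e^{ih\omega}$ and $\chi=(e^{i\omega}-1)^{-1}=-\frac12-\frac i2\cot\frac\omega2$. Geometric summation gives

$$Bc=(\alpha^{-1}+\chi)c-\chi\mathbf 1,\qquad B^\top c=(\alpha^{-1}+\bar\chi)c+\chi e^{iH\omega}\mathbf 1.$$

Let $\vartheta(\omega)=\arg(\alpha^{-1}+\bar\chi)=\arctan(\frac\alpha{2-\alpha}\cot\frac\omega2)$. Whenever $H\omega-2\vartheta$ is an odd multiple of $\pi$, we get $B^\top c=e^{2i\vartheta}Bc$, that is,

$$\frac{B^\top-B}{2i}\,c=\tan\vartheta\cdot Sc.$$

The function $H\omega-2\vartheta$ increases from $-\pi$ to $(2H+1)\pi$, so this happens $H$ times. The corresponding values of $\vartheta$ are distinct. By (6) and symmetry, they decrease from $\theta$ to $-\theta$. We have thus found all eigenvalues of this Hermitian pencil, which proves the first inequality.

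The first solution has $\omega=(\pi+2\theta)/H\le2\pi/H$ and $\arg\mathcal B(c)=-\theta$. Hence

$$|\mathcal B(c)|\ge\frac{H(\alpha^{-1}-\frac12)}{\cos\theta}=H|\alpha^{-1}+\chi|\ge\frac H2\max\Big\{\frac1\alpha,\frac H\pi\Big\}\ge\frac{H\Lambda}9.\qquad\square$$

Let $W$ be the set of numbers $1-y^*(I-A_{H-1})\cdots(I-A_0)y$. Here $y$ is a unit vector in any finite-dimensional complex space, and the $A_h$ are Hermitian with $0\preceq A_h\preceq\alpha I$.

**Lemma 2.** *With $b=\ell/5000$, the set $W$ contains the closed lens*

$$\mathcal L=\Big\{\lambda:\Big|\arg\frac\lambda{b-\lambda}\Big|\le\theta\Big\}\cup\{0,b\}.$$

**Proof of Lemma 2.** Taking direct sums shows that $W$ is convex. It is also closed under conjugation. It contains $0$ and $1-(1-\alpha)^H\ge H/\Lambda$.

Fix $\psi\in[0,\theta)$ and let $\sigma=\sin(\theta-\psi)/\sin\theta$. By the law of sines, the ray of angle $\psi$ leaves $\mathcal L$ at $b\sigma e^{i\psi}$. It suffices to show that this point lies in $W$.

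Put $\varepsilon=\sqrt\sigma/(12\Lambda)$ and $g_h=(\gamma_h,\varepsilon c_h)\in\mathbb C^2$, with $c$ from Lemma 1. If all $|\gamma_h|\le\varepsilon$, then $|g_h^*(Bg)_h|\le2\varepsilon^2\Lambda\le\varepsilon$. Brouwer's theorem therefore gives $\gamma$ with

$$\bar\gamma_h=g_h^*(Bg)_h,\qquad|\gamma_h|\le2\varepsilon^2\Lambda.$$

Let $y=(1,0)$, $y_h=y-\sum_{j<h}g_j$ and $A_h=\alpha g_hg_h^*/\|g_h\|^2$. The fixed-point equations say that $g_h^*y_h=\|g_h\|^2/\alpha$. Hence $y_{h+1}=(I-A_h)y_h$, and

$$\lambda:=\sum_h\gamma_h=\overline{\mathcal B(g)}=Pe^{i\theta}+\overline{\mathcal B(\gamma)}\in W,\qquad P=\varepsilon^2|\mathcal B(c)|\ge\frac{\sigma H}{1296\Lambda}.$$

The remainder has modulus at most $H\Lambda(2\varepsilon^2\Lambda)^2\le\sigma P/4$. By Lemma 1, its argument lies in $[-\theta,\theta]$. Consequently, $|\lambda|\ge3P/4$ and

$$\sin(\theta-\arg\lambda)\le\frac{(\sigma P/4)\,2\sin\theta}{3P/4}\le\sin(\theta-\psi).$$

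Both angles lie in $[0,\pi/2)$, so $\psi\le\arg\lambda\le\theta$.

Put $R=\sigma H/(1728\Lambda)$. The triangle with vertices $0$, $R$ and $Re^{i\arg\lambda}$ lies in $W$ and contains $Re^{i\psi}/\sqrt2$. Since $\ell\le2H/\Lambda$, we have $R/\sqrt2\ge b\sigma$. $\square$

**Lemma 3.** *For every $\lambda$ in a dense subset of $W$, there is a problem as in Theorem 1 with $x^\dagger=0$ and the following property. On a real plane, identified with $\mathbb C$, we have $\Gamma(x)=-(\lambda_0+q^H\lambda)x$ near zero.*

**Proof of Lemma 3.** By density, we may assume $0\prec A_h\prec\alpha I$. Then $Q_h=\eta_l\mu I+qA_h$ has spectrum in $(\eta_l\mu,\eta_lL)$. Put $m=\eta_l(\mu+L)/2<1$ and $s_h=1-(1-m)^h$.

Choose a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one on $(-\infty,-2]$ and zero on $[-1,\infty)$. Set $\chi(t)=\chi_0(\varepsilon\log t)$ and $\chi(0)=1$. On $\mathbb C^k\times\mathbb R$, viewed as a real space, define

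$$\eta_lf_1(v,s)=\frac m2\big(\|v\|^2+(s-1)^2\big)+\frac12\sum_{h<H}\chi\big(\|(v,s-s_h)\|\big)\,v^*(Q_h-mI)v.$$

For small $\varepsilon$, the cutoffs have disjoint supports, and $|t\chi'|+|t^2\chi''|=O(\varepsilon)$. The Hessian is therefore within $O(\varepsilon)$ of a convex combination of $mI$ and some $Q_h\oplus m$. So Assumption 1 holds for small $\varepsilon$.

Started at $(v,0)$ with $v$ small, the local iterates are $(v_h,s_h)$, where $v_{h+1}=q(I-A_h)v_h$.

Let $\mathcal S$ be the reflection $(v,s)\mapsto((2yy^*-I)v,-s)$, and set $f_2=f_1\circ\mathcal S$. The fixed space of $\mathcal S$ is the plane $\mathbb Cy\times\{0\}$. From a point of this plane, the two clients follow mirror paths. Their average endpoint is the orthogonal projection of either endpoint onto the plane. This gives the formula for $\Gamma$.

Finally, $\nabla f_1(0)+\nabla f_2(0)=0$, and $\nabla f_1-\nabla f_2$ is bounded. Replacing $f_i(x)$ by $t^2f_i(x/t)$, with $t$ small, makes this bound at most $\delta$. $\square$

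Let $F$ be a real rational function with no zeros or poles in $\{\operatorname{Re}s\ge0\}\cup\{\infty\}$, and with $F(0)>0$. Its *lag* is $-\arg F(i\omega)$, chosen continuously from the value zero at $\omega=0$. Bode's formula [19], which is the conjugate Poisson integral for $\log F$, states that

$$\log\frac{F(1/N)}{F(1)}=\frac2\pi\int_0^\infty\big(-\arg F(i\omega)\big)k_N(\omega)\,d\omega,\qquad k_N(\omega)=\frac\omega{\omega^2+N^{-2}}-\frac\omega{\omega^2+1}. \tag{12}$$

For $N\ge1$, we have $0\le k_N\le1/\omega$ and $\int_0^\infty k_N=\log N$.

**Lemma 4.** *(a) The lag of $R_{\mathbf a}$ at $\omega>0$ is*

$$\psi_{\mathbf a}(\omega)=\arctan\Big(\cot\theta\,\frac{1-U_{\mathbf a}(\omega)}{1+U_{\mathbf a}(\omega)}\Big)\in[0,\varphi],\qquad U_{\mathbf a}(\omega)=\prod_j\Big(\frac{\omega-a_j}{\omega+a_j}\Big)^2. \tag{13}$$

*(b) For $1\le N\le N'$,*

$$1\le\frac{G_r(N')}{G_r(N)}\le\Big(\frac{N'}N\Big)^{2\varphi/\pi},\qquad G_{r+1}(N)\le\cot^2(\theta/2)\,G_r(N). \tag{14}$$

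*(c) The function $M=R_{\mathbf a}(1)/R_{\mathbf a}$ satisfies $M(1-v)=1-\sum_{k\ge1}m_kv^k$ for $|v|\le1$, with $m_k\ge0$ and $\sum m_k\le1$. For $\operatorname{Re}w>0$,*

$$\operatorname{Re}M(w)\ge\min\{1,\operatorname{Re}w\},\qquad|\arg M(w)|\le\frac{2\varphi}\pi|\arg w|.$$

**Proof of Lemma 4.** (a) Consider the real polynomial

$$V(s)=\frac1{2i}\Big[e^{i\theta}\prod_j(a_j+is)^2-e^{-i\theta}\prod_j(a_j-is)^2\Big].$$

For real $s$, it is a positive multiple of $\sin(\Theta(s)+\theta)$. By (7), it is therefore a positive constant times $\prod_k(z_k-s)(p_k+s)$. The lag of $R_{\mathbf a}$ is thus $\arg V(i\omega)$. Direct substitution shows that $V(i\omega)$ is a positive multiple of $(1+U_{\mathbf a})\sin\theta+i(1-U_{\mathbf a})\cos\theta$.

(b) The first claim follows from (12) and (13), since $k_{N'}\ge k_N$.

For the second, write $\psi_{\mathbf a}=\Psi(\sum_jy_j)$, where $y_j=\log\big|\frac{\omega+a_j}{\omega-a_j}\big|$ and $\Psi(y)=\arctan(\cot\theta\tanh y)$. The function $\Psi$ is concave on $[0,\infty)$ and vanishes at zero, so it is subadditive. By (12), one extra node multiplies the ratio in (8) by at most the ratio for a one-node filter. Such a filter has $p_1=a\tan(\theta/2)$ and $z_1=a\cot(\theta/2)$, so its ratio is at most $z_1/p_1=\cot^2(\theta/2)$.

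(c) Interlacing gives $M(w)=M(\infty)-\sum_kd_k/(w+z_k)$ with all $d_k>0$. Together with $M(0)>0$ and $M(1)=1$, this gives the expansion.

It also shows that $\operatorname{Re}M(w)\ge M(\operatorname{Re}w)$, and that $M$ is nondecreasing and concave on $[0,\infty)$. The bound on the real part follows.

The bounded harmonic function $\arg M$ vanishes on the positive real axis and lies in $[0,\varphi]$ on the positive imaginary axis. The maximum principle in the quadrant, and symmetry, give the last bound. $\square$

The next lemma is the key to the lower bound. It places no restriction on complex or repeated poles.

**Lemma 5.** *Let $F$ be a real rational function of degree at most $r+1$. Suppose that $F$ maps $\{\operatorname{Re}s>0\}$ into the sector $\{w\in\mathbb C\setminus\{0\}:|\arg w|<\pi-\theta\}$. Then, for all $N\ge1$,*

$$F(1/N)/F(1)\le N\,G_r(N).$$

**Proof of Lemma 5.** Replace $F(s)$ by $F\big(\frac{s+\varepsilon}{1+\varepsilon s}\big)$, and let $\varepsilon\downarrow0$ at the end. We may then assume that the closed half-plane, including infinity, maps into the sector. The lag $\vartheta$ is odd, vanishes at $0$ and $\infty$, and satisfies $|\vartheta|<\pi-\theta$.

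By (12), it suffices to find $\mathbf a\in(0,\infty)^r$ such that

$$\vartheta(\omega)\le\pi/2+\psi_{\mathbf a}(\omega)\qquad\text{for all }\omega>0. \tag{15}$$

We may assume that $\vartheta(\omega)>\pi/2$ for some $\omega>0$.

Write $F=F_1/F_2$ with coprime real polynomials. For real $\omega$, put

$$P(\omega)=\operatorname{Im}\big(e^{i\theta}F_1(-i\omega)F_2(i\omega)\big)=|F_1(i\omega)F_2(i\omega)|\,\sin(\theta+\vartheta(\omega)).$$

This is a real polynomial of degree at most $2r+2$. It is positive at zero and near $\pm\infty$. If $\vartheta(\omega)>\pi/2$, then $P(\omega)>0>P(-\omega)$. So $P$ has at least two negative zeros.

List its positive zeros, with multiplicity, as $t_1\le\dots\le t_{2k}$. At each of them, $\vartheta=-\theta$. As nodes $a_j$, choose $t_2,t_4,\dots,t_{2k}$ and the modulus of each conjugate pair of nonreal zeros. This gives at most $r$ nodes. Add arbitrary nodes until there are $r$, which only decreases $U_{\mathbf a}$.

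Fix $\omega>0$ with $\vartheta(\omega)>\pi/2$. Then $P(\omega)/|P(-\omega)|$ is the product of the factors $h(t)=|\omega-t|/|\omega+t|$ over all zeros $t$ of $P$. We bound these factors in groups.

- A nonreal pair $t,\bar t$ contributes at least $h(|t|)^2$.
- Each negative zero contributes at least one.
- Since $P(\omega)>0$, an even number $2l$ of positive zeros lie below $\omega$. For $j\le l$, we have $h(t_{2j-1})\ge h(t_{2j})$. These zeros contribute at least $\prod_{j\le l}h(t_{2j})^2$.
- If $l<k$, then $\vartheta(t)=\theta$ for some $t\in(\omega,t_{2l+1})$. Thus $-t$ is a zero, and $h(-t)h(t_{2l+1})\ge1$. Moreover, $h(t_{2j+1})\ge h(t_{2j})$ for $l<j<k$, and $h(t_{2k})\le1$. So the zeros above $\omega$, together with $-t$, contribute at least $\prod_{j>l}h(t_{2j})^2$.

Writing $\vartheta(\omega)=\pi/2+e$, we conclude that

$$U_{\mathbf a}(\omega)\le\frac{P(\omega)}{|P(-\omega)|}=\frac{1-\tan e\tan\theta}{1+\tan e\tan\theta}.$$

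By (13), this means $e\le\psi_{\mathbf a}(\omega)$, which proves (15). $\square$

For sequences indexed by $t\ge0$, write $\hat v(\zeta)=\sum_tv_t\zeta^t$ and $\langle v,v'\rangle_\rho=\sum_t\rho^{-t}\langle v_t,v'_t\rangle$. Let $\oint$ denote the mean over $|\zeta|=\rho^{-1/2}$. A function of $w=1-\rho\zeta$ acts on sequences as a causal filter. Put

$$\Delta=\operatorname{Re}M-\tan\theta\,|\operatorname{Im}M|=|M|\,\frac{\sin(\varphi-|\arg M|)}{\sin\varphi}\ge0.$$

**Lemma 6.** *For any sequence $x_t$, put $e_t=x_t-x^\dagger$. Define $u_t$ by $-\Gamma(x_t)=\lambda_0e_t+q^Hu_t$ for $t\le T$, and set $u_t=0$ afterwards. Then*

$$\langle u,Me\rangle_\rho\ge\frac1\ell\oint\Delta\,\|\hat u\|^2. \tag{16}$$

**Proof of Lemma 6.** Fix a client $i$. Let $x_{h,t}$ and $x_h^\dagger$ be its local iterates from $x_t$ and $x^\dagger$. Put $y_{h,t}=q^{-h}(x_{h,t}-x_h^\dagger)$.

Let $D$ be the Bregman divergence of $\eta_l(f_i-\frac\mu2\|\cdot\|^2)$, and set $\phi_h(y)=q^{-2h-1}D(x_h^\dagger+q^hy,x_h^\dagger)$. This function is convex and $\alpha$-smooth, with minimum value zero at zero. The local steps become

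$$y_{0,t}=e_t,\qquad y_{h+1,t}=y_{h,t}-g_{h,t},\qquad g_{h,t}=\nabla\phi_h(y_{h,t}).$$

So $u_t$ is the average of $\sum_hg_{h,t}$ over the clients.

Fix $h$ and drop it from the notation. Put $s_t=y_t-g_t/\alpha$ and $E_t=\phi(y_t)-\|g_t\|^2/(2\alpha)\ge0$, with all sequences zero at negative times. The standard inequality

$$\phi(y')\ge\phi(y)+\langle\nabla\phi(y),y'-y\rangle+\frac1{2\alpha}\|\nabla\phi(y')-\nabla\phi(y)\|^2$$

gives $\langle g_t,s_t-s_{t'}\rangle\ge E_t-E_{t'}$ for all $t'$, and in particular $\langle g_t,s_t\rangle\ge E_t$. By Lemma 4(c), a convex combination of these inequalities yields

$$\langle g_t,(Ms)_t\rangle\ge E_t-\sum_km_k\rho^kE_{t-k}.$$

Multiply by $\rho^{-t}$ and sum over $t\le T$. The right side becomes nonnegative, because $\sum m_k\le1$.

Now restore $h$, and set $g_{h,t}=0$ for $t>T$. Since $s_{h,t}=e_t-(Bg)_{h,t}$ for $t\le T$, Parseval's identity and (11) give

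$$\Big\langle\sum_hg_h,Me\Big\rangle_\rho\ge\oint\operatorname{Re}\big(M\,\mathcal B(\hat g)\big)\ge\frac1\ell\oint\Delta\,\Big\|\sum_h\hat g_h\Big\|^2.$$

Averaging over clients and applying Jensen's inequality proves (16). $\square$

**Proof of Theorem 1.** Put $\varrho=e^{-1/\tau}$ and $\lambda_1=\lambda_0+q^Hb$, so that $\lambda_1/\lambda_0=1+\kappa/5000$.

Start in the plane of a problem from Lemma 3, and write $\Gamma(x)=-\lambda x$ there. For small $x_0$, (9) keeps all iterates in the linear region. Hence

$$\sum_tx_tz^{-t}=\frac{zx_0}{(z-1)(1+\lambda K(z))}$$

is analytic for $|z|>\varrho$. It follows that $K$ has a pole at $1$, and that $-1/K$ omits $\lambda$ on $\Omega=\{|z|>\varrho\}\cup\{\infty\}$. The image of $\Omega$ under $-1/K$ is open. By Lemmas 2 and 3, it therefore omits the whole lens $\lambda_0+q^H\mathcal L$.

Equivalently,

$$F=\frac{1+\lambda_1K}{1+\lambda_0K}$$

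maps $\Omega$ into the sector of Lemma 5. Regard $F$ as a function of $s=(z-\varrho)/(z+\varrho)$, which maps $\Omega$ onto the right half-plane. Its degree is at most $r+1$.

With $N=(1+\varrho)/(1-\varrho)\le3\tau$, we have $F(1)=1$ and $F(1/N)=\lambda_1/\lambda_0$. Lemma 5 gives $NG_r(N)\ge\kappa/5000$. Since $G_r$ is nondecreasing, $N_r\le5000N\le15000\tau$.

Now let $\nu=0$ in (4), and put $\eta'=(1-\beta)\eta$. For every $\lambda$ in the lens, both roots $\zeta_1,\zeta_2$ of $z^2-(1+\beta-\eta'\lambda)z+\beta$ have modulus at most $\varrho$.

At $\lambda=\lambda_0$, one root is nonpositive or has modulus at most $\sqrt\beta$. Hence

$$\eta'\lambda_0=(1-\zeta_1)(1-\zeta_2)\ge(1-\varrho)(1-\beta)/2.$$

Two points of the unit disc with real product $\beta$ satisfy $|\operatorname{Im}(\zeta_1+\zeta_2)|\le1-\beta$. At the top of the lens, this gives

$$\tfrac12\eta'(\lambda_1-\lambda_0)\tan(\theta/2)\le1-\beta.$$

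Together these yield $1/(2\tau)\le1-\varrho\le40000/(\theta\kappa)$. $\square$

**Proof of Theorem 2.** The choice of $N$ gives $NG_r(N)\ge10^4\kappa$. In case A, $Y_*\ge NG_r(N)/2-1$. In case B, $\cot^2(\theta/2)<66$, so (14) gives $Y_*\ge NG_r(N)/176$. In both cases,

$$\gamma:=\kappa/Y_*\le1/35.$$

Fix $T$, and set $\xi_t=0$ for $t>T$. Up to time $T$, the server equation is

$$\hat e=\frac{e_0}{1-\zeta}+K(1/\zeta)\big(\hat\xi-\lambda_0\hat e-q^H\hat u\big).$$

Substituting $K$ from Algorithm 1 shows that, up to time $T$,

$$e=v-\frac\gamma\ell\,Yu,\qquad\hat v=\frac{1-Y/Y_*}{1-\zeta}\,e_0+\frac Y{\lambda_0Y_*}\,\hat\xi. \tag{17}$$

The singularity at $\zeta=1$ is removable, so these filters are analytic for $|\zeta|<1/\rho$.

We claim that

$$\Delta+\gamma\operatorname{Re}(MY)\ge\gamma/4\qquad\text{for }|w-1|<1. \tag{18}$$

On this disc, $\operatorname{Re}(1/w)\ge1/2$ and $|M-1|\le1$.

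In case A, $MY=1/w-M$. Since $\Delta\ge\gamma\Delta$, the left side of (18) is at least $\gamma(1/2-\tan\theta\,|\operatorname{Im}M|)$. This suffices, because either $\tan\theta\le1/4$ or $M=1$.

In case B, $\operatorname{Re}(MY)\ge1/2-\operatorname{Re}w$, which settles the region $\operatorname{Re}w\le1/4$. Elsewhere, $\cos\arg w\ge\sqrt{\operatorname{Re}w/2}\ge8^{-1/2}$, so $|\arg w|\le2\pi/5$. Lemma 4(c) then gives $|M|\ge1/4$ and $|\arg M|\le4\varphi/5$. Thus $\Delta\ge1/20$. The left side of (18) is at least $1/20-3\gamma/2\ge\gamma/4$, which proves the claim.

Combining (16)–(18) gives

$$\frac\gamma{4\ell}\|u\|_\rho^2\le\langle u,Mv\rangle_\rho\le2\|u\|_\rho\|v\|_\rho.$$

On $|\zeta|=\rho^{-1/2}$, each of $|w|$, $|M|$ and $|1-\zeta|$ is at least $1/(2N)$. Hence $|Y|\le12N^2$, and

$$\|v\|_\rho\le4N^3\big(\|e_0\|+\|\xi\|_\rho/\lambda_0\big).$$

By (17), $\rho^{-T/2}\|e_T\|\le(1+96N^2)\|v\|_\rho$. This proves (10). Finally, $\rho^{T/2}\le e^{-T/(2N)}$. $\square$

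**Proof of Corollary 1.** By (8), it suffices to show that $G_r(N)$ equals $\min\{N,\theta^{-2r}\}$ up to a factor $C^r$. The upper bound follows from (14). The lower bound is trivial unless $\theta$ is below a small absolute constant.

In that case, take $a_j=\theta^{1-2j}/N$ and $s_k=\theta^{-2k}/N$. Uniformly for $0\le k\le r$ and $t\in[1/4,4]$,

$$\Theta(ts_k)=k\pi+2\theta\big(t\,\mathbf 1_{k<r}-t^{-1}\mathbf 1_{k>0}\big)+O(\theta^3).$$

So $z_k$ and $p_{k+1}$ lie within a factor four of $s_k$. Replacing them by $s_k$ makes the product in (7) telescope, and gives

$$G_r(N)\ge16^{-r}\,\frac{(1/N+s_r)(1+s_0)}{(1/N+s_0)(1+s_r)}\ge\frac{16^{-r}}4\min\{N,\theta^{-2r}\}.\qquad\square$$

**Proof of Corollary 2.** (a) By (14), $1\le G_r\le\cot^{2r}(\theta/2)$. This proves the second claim and half of the first.

For the other half, take $a_j=N^{-j/(r+1)}$ with $N\to\infty$. The pole and zero associated with $a_j$ have moduli asymptotic to $a_j\tan(\theta_0/2)$ and $a_j\cot(\theta_0/2)$. Since $1/N\ll a_j\ll1$, the ratio in (8) tends to $\cot^{2r}(\theta_0/2)$.

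(b) Put $l=\log N$ and

$$D_r(N)=\frac{2\varphi}\pi\,l-\log G_r(N)=\inf_{\mathbf a}\frac2\pi\int_0^\infty(\varphi-\psi_{\mathbf a})\,k_N\ge0.$$

Then $NG_r(N)=N^{1/p}e^{-D_r(N)}$, so $N_r\ge\kappa^p$. Moreover, for $A\ge1$,

$$N_r\le A\kappa^p\iff D_r(A\kappa^p)\le p^{-1}\log A. \tag{19}$$

By (13), $\varphi-\psi_{\mathbf a}$ is comparable to $U_{\mathbf a}$, with constants depending only on $\theta_0$. For fixed $A$ and $N=A\kappa^p$,

$$\pi^2r/l=(c/c_*+o(1))\log l.$$

Let $J(y)=\log\coth(|y|/2)$. Its integral over $\mathbb R$ is $\pi^2/2$, and $-\log U_{\mathbf a}=2\sum_jJ(\log(\omega/a_j))$. Jensen's inequality and $k_N\le1/\omega$ give

$$\int_0^\infty U_{\mathbf a}k_N\ge l\,e^{-\pi^2r/l}.$$

If $c<c_*$, this tends to infinity. So (19) eventually fails for every fixed $A$.

If $c>c_*$, take $a_j=e^{-jh}$ with $h=l/r\to0$. Fix a large $u$. For $u\le-\log\omega\le l-u$, comparison with an integral gives

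$$-\log U_{\mathbf a}(\omega)\ge\frac4h\int_h^{u-h}J(y)\,dy.$$

Choose $u$, independently of $A$, so that the right side eventually exceeds $\log l$. This range then contributes at most one to $\int U_{\mathbf a}k_N$. Its complement has $k_N$-mass at most $2u+\log2$. Hence $\limsup D_r(A\kappa^p)$ is bounded independently of $A$. For a large fixed $A$, (19) therefore holds eventually. $\square$

## 6. Numerical Illustration

The table evaluates (6); we did not run training experiments. At $\eta_l=1/L$, we have $\theta=\pi/2-\pi/(H+1)$. If $H\to\infty$ with $\alpha H$ fixed, (6) becomes $(\pi+2\theta)\tan\theta=\alpha H$.

| Local training | $\theta$ | Factor per buffer, $\cot^2(\theta/2)$ |
|---|---|---|
| $\eta_l=1/L$, $H=2$ | $\pi/6$ | 13.9 |
| $\eta_l=1/L$, $H=3$ | $\pi/4$ | 5.83 |
| $\eta_l=1/L$, $H=5$ | $\pi/3$ | 3 |
| $\eta_l=1/L$, $H=10$ | $9\pi/22$ | 1.78 |
| $\alpha H=1$, $H\to\infty$ | 0.266 | about 56 |
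| $\alpha H=1/8$, $H\to\infty$ | 0.0388 | about 2650 |

A buffer is worth a great deal under cautious local training, and little under aggressive local training.

## 7. Conclusions

We determined the best worst-case speed of a federated server as a function of its memory. Local steps rotate the pseudo-gradient by at most the angle $\theta$, and each buffer recovers a factor $\cot^2(\theta/2)$ in speed. A derivative term is necessary to obtain the full value of the first buffer. Full acceleration requires a number of buffers that grows with the condition number.

The results concern strongly convex clients, constant server coefficients and convergence to the FedAvg limit. They do not cover scheduled gains, and they do not remove the bias of that limit. The absolute constants are not optimized. The optimal balance among memory, speed and sampling noise remains open.
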